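\documentclass[aps,pra,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ob}{\mathfrak{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\QH}{Q_{\mathrm H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{The Magic Cost of Optimal Qudit Shadow Estimation\\
Depends on the Prime Dimension Modulo Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
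Mao, Yi, and Zhu showed that one magic gate brings Clifford shadow estimation on qudits of odd prime dimension $d$ within a constant factor of the performance of a 3-design. Here we ask how much magic removes this factor entirely, that is, yields an exact (weighted) 3-design on $n$ qudits. For primes $d\geq5$ the answer depends on $d$ modulo 3. If $d\equiv2$ and $n\geq3$, then four commuting $T$ gates suffice (five if $d=5$), whereas three commuting $T$ gates do not. Under the same assumptions, twelve $T$ gates (fifteen if $d=5$) give an exact unitary 3-design. These numbers do not grow with $n$ or $d$. If $d\equiv1$ is fixed, then no bounded amount of magic suffices: the least stabilizer nullity of an exact state 3-design is $\Theta(\log\log n)$, and Clifford$+T$ circuits need $\Omega(n)$ $T$ gates.
\end{abstract}

\maketitle

\emph{Introduction}---Shadow estimation predicts expectation values of an unknown state from randomized measurements \cite{HKP}. Its variance is controlled by the third moment of the measurement ensemble, and 3-designs set the benchmark. On qubits the benchmark is reached without magic, because the Clifford group is a unitary 3-design. In odd prime dimension $d$ this group is only a 2-design \cite{Zhu,Webb}.

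Mao, Yi, and Zhu \cite{MYZ} proved that the resulting overhead is of order $d$, and that one $T$ gate reduces it to a constant. Their bound on the normalized squared shadow norm is at most $15/2$ with one gate and tends to $3$ as gates are added. The companion paper \cite{ZMY} shows that the minimum, which is slightly below $3$, is attained precisely by 3-designs. It also treats qutrits separately (see also Ref.~\cite{FL}) and builds exact 3-designs from two or four magic orbits for an infinite family of dimensions. These works raise a question about the limit of their approach: can a bounded number of magic gates reach the minimum itself, for every number $n$ of qudits?

Known results suggest that they cannot. On qubits, a number of non-Clifford gates independent of $n$ gives designs with small additive error \cite{Haf}. Designs of order at least four with small relative error, and hence exact ones, require extensive magic \cite{Leone,ZVGB}; Liu recently showed that the optimal $T$ count for relative error is $\Theta(n)$ \cite{Liu}. Exact designs can be obtained from boundedly many Clifford orbits \cite{GNW}, from products of subgroup designs \cite{BNOZ}, or by projecting qubit designs \cite{Anand}, but these constructions come with no bound on magic that is uniform in $n$.

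In this Letter we answer the question for every prime $d\geq5$. For $d\equiv2\pmod3$ and $n\geq3$ the answer is yes: four $T$ gates give an exact state 3-design and twelve give an exact unitary 3-design (five and fifteen if $d=5$). For $d\equiv1\pmod3$ the answer is no, whichever single-qudit gates are allowed. For each such $d$, an exact state 3-design must carry magic on $\Theta(\log\log n)$ qudits, and we prove both the lower bound and the matching upper bound. The proofs are given in the End Matter and the Supplemental Material (SM). They use the description of the Clifford commutant by Gross, Nezami, and Walter \cite{GNW} and the third-moment framework of Ref.~\cite{ZMY}.

\emph{Shadow estimation and 3-designs}---Throughout, $d\geq5$ is prime, $n\geq2$, $D=d^n$, $\omega=e^{2\pi i/d}$, and $\chi(a)=\omega^a$ for $a\in\F_d$. An ensemble $\cE$ is a finitely supported probability distribution on $n$-qudit pure states, so all designs are weighted. It is a $t$-design if $\E(\ket\Psi\bra\Psi)^{\otimes t}$ equals its Haar average. We write $Q(\cE)$ and $\QH$ for these two operators when $t=3$. A random unitary $U$ is a unitary 3-design if the channel $X\mapsto\E\,U^{\otimes3}XU^{\dag\otimes3}$ equals its Haar average. Applying $U$ and measuring in the computational basis defines the measurement ensemble $\{U^\dag\ket b\}$, with $b\in\F_d^n$ uniform.

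If $\cE$ is a 2-design, then the standard estimator of a traceless observable $\Ob$ on outcome $\Psi$ is $(D+1)\bra\Psi\Ob\ket\Psi$. Its second moment, maximized over input states $\sigma$, is the squared shadow norm
\begin{equation}\label{eq:sh}
\|\Ob\|_\sh^2=D(D+1)^2\max_\sigma\E\bigl[\bra\Psi\sigma\ket\Psi\,|\bra\Psi\Ob\ket\Psi|^2\bigr].
\end{equation}
Let $\Gamma(\cE)$ be the maximum of $\|\Ob\|_\sh^2/\|\Ob\|_2^2$ over nonzero traceless $\Ob$. For a 3-design it equals \cite[Sec.~II\,B]{ZMY}
\begin{equation}
\Gamma_D:=\frac{(D+1)(3D-2)}{D(D+2)}<3,
\end{equation}
and every other 2-design has a larger value. This is the sense in which we use the word optimal.

The commutant of the third Clifford tensor power has a basis of $2(d+1)$ operators $R(\cT)$, listed in Appendix~A. Six of them permute the three copies; we call the other labels $\cT$ nontrivial. Following Ref.~\cite{ZMY}, define
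\begin{equation}
\kappa(\Psi,\cT):=\bra\Psi^{\otimes3}R(\cT)\ket\Psi^{\otimes3},
\qquad \tau:=\frac3{D+2},
\end{equation}
and let $\kappa(\cE,\cT)$ be the ensemble average. The function $\kappa(\cdot,\cT)$ is Clifford invariant, is multiplicative under tensor products, and equals $1$ on stabilizer states. The next statement is essentially contained in Ref.~\cite{ZMY}; Appendix~B gives a short proof.

\begin{proposition}\label{pro:crit}
A 3-design satisfies $\kappa(\cE,\cT)=\tau$ for all nontrivial $\cT$. For a mixture of Clifford orbits this condition is also sufficient. For every 2-design and every nontrivial $\cT$,
\begin{equation}\label{eq:gap}
\Gamma(\cE)\geq\Gamma_D+|\kappa(\cE,\cT)-\tau|^2 .
\end{equation}
\end{proposition}

Appending stabilizer qudits leaves $\kappa$ unchanged, while $\tau$ tends to zero. So the issue is whether $\kappa$ can vanish, or become negative, on a bounded number of qudits.

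\emph{Exact designs from a few magic gates}---A $T$ gate is a single-qudit gate $\sum_b\chi(f(b))\ket b\bra b$ with $f$ a cubic polynomial. By a product of $r$ commuting $T$ gates we mean a diagonal gate
\begin{equation}\label{eq:commuting}
\sum_x\chi\Bigl(\sum_{i=1}^rc_i\ell_i(x)^3\Bigr)\ket x\bra x,
\end{equation}
where $c_i\in\F_d^\times$ and the $\ell_i$ are nonzero linear forms. Each factor is a $T$ gate conjugated by a Clifford gate. Up to Clifford gates, every single layer of $r$ $T$ gates has this form. Let $F$ be the Fourier gate, and set
\begin{equation}
\kappa_*:=-\frac{2d+1}{d^4},\qquad
t_d:=\begin{cases}5&d=5,\\4&d\geq11.\end{cases}
\end{equation}

\begin{theorem}\label{thm:state}
Suppose $d\equiv2\pmod3$ and $n\geq3$. There is a product $V$ of $t_d$ commuting $T$ gates, acting on the first three qudits and depending only on $d$, with the following property. Let $C$ be a uniformly random Clifford unitary, and let $e\in\{0,1\}$ be an independent bit with
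\begin{equation}\label{eq:p}
\Pr(e=1)=\frac{D-1}{(D+2)(1-\kappa_*)} .
\end{equation}
Then the measurement ensemble of $F^{\otimes3}V^eC$ is an exact 3-design, so $\Gamma=\Gamma_D$. If $n\geq t_d$, the same ensemble can be realized with the $T$ gates in one layer.

Conversely, consider any ensemble of circuits $C'V'C$, where $C,C'$ are Clifford unitaries and $V'$ is a product of at most three commuting $T$ gates. Its measurement ensemble is not a 3-design.
\end{theorem}

Thus four is the exact number of commuting $T$ gates when $d\geq11$. For comparison, when $d\equiv2\pmod3$ the circuit of Ref.~\cite{MYZ} with $k$ gates has $\kappa=(2/d)^k$. This exceeds $\tau$ even for $k=n$, so that circuit never reaches $\Gamma_D$.

The gain comes from a linear dependence among the forms $\ell_i$. We choose them so that $\sum_ic_i\ell_i^3$ defines a plane cubic with a node whose two tangents are conjugate over $\F_{d^2}$. Then $\kappa$ reduces to a cubic Gauss sum over $\F_{d^2}$ whose argument can be a noncube. Such a sum is negative, and all nontrivial $\cT$ give the same value $\kappa_*<0$. Occasionally omitting $V$ raises the average to $\tau$.

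The same gate also yields a unitary design.

\begin{theorem}\label{thm:unitary}
Suppose $d\equiv2\pmod3$ and $n\geq3$. Let $C_0,\dots,C_3$ be uniformly random Clifford unitaries and $e_0,e_+,e_-$ random bits, all independent, where the bits equal $1$ with probabilities
\begin{equation}\label{eq:ppm}
p_0=\frac{1-D^{-2}}{1-\kappa_*},\quad
p_\pm=\frac{(1-D^{-2})\frac{D\pm d}{D\pm2}}{1-\kappa_*\pm\frac{(d-2)(1-d^{-2})}{D}} .
\end{equation}
These numbers lie in $(0,1)$, and
\begin{equation}
U=C_3V^{e_-}C_2V^{e_+}C_1V^{e_0}C_0
\end{equation}
is an exact unitary 3-design. Each circuit has at most $3t_d$ $T$ gates and no ancillas.
\end{theorem}

The architecture is the interleaved circuit of Ref.~\cite{Haf}. The idea of annihilating unwanted components one factor at a time appears in Ref.~\cite{BNOZ}. What is special about $V$ is that its compression to the nontrivial part of the commutant, of dimension $2(d-2)$, has at most three distinct eigenvalues, and all of them are negative.

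\emph{An obstruction modulo three}---The stabilizer nullity \cite{BCHK} of $\Psi$ is the least $k$ such that $\ket\Psi$ is Clifford equivalent to $\ket\phi\otimes\ket0^{\otimes(n-k)}$ for some $k$-qudit state $\phi$. The nullity of an ensemble is the maximum over its states. An arbitrary single-qudit gate raises the nullity by at most two, since the stabilizers that act trivially on that qudit have index at most $d^2$. Lower bounds on nullity therefore apply to every choice of magic gates.

\begin{theorem}\label{thm:lower}
Suppose $d\equiv1\pmod3$ and $Q(\cE)\leq2\QH$, as holds for any 3-design. Then $\cE$ has nullity at least
\begin{equation}
\log_d\log_9n .
\end{equation}
If every state of $\cE$ is prepared from $\ket0^{\otimes n}$ by an $n$-qudit circuit of Clifford gates and at most $g$ $T$ gates, commuting or not, then
\begin{equation}
g\geq\frac n{3(d-1)} .
\end{equation}
\end{theorem}

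Applying a unitary design to $\ket0^{\otimes n}$ shows that Theorem~\ref{thm:unitary} has no analogue in these dimensions either. The proof concerns one label $\cT_\df$, for which $\kappa$ is the squared norm of a cubic map of the amplitudes. Modulo 3, this map cubes each amplitude. It follows that the map has no nonzero complex root.

Quantitatively, every state of nullity at most $k$ has $\kappa(\Psi,\cT_\df)\geq\delta_k$, with $\delta_k>0$ independent of $n$ (Lemma~\ref{lem:mac}). By Eq.~\eqref{eq:gap}, 2-designs of nullity at most $k$ then satisfy $\liminf_{n\to\infty}\Gamma\geq3+\delta_k^2$. So bounded magic misses the optimum even in the limit of many qudits.

Our constant $\delta_k$ is triply exponentially small in $k$. This scale is the true one.

\begin{theorem}\label{thm:upper}
Suppose $d\equiv1\pmod3$. For every $n\geq2$ there is an exact state 3-design on $n$ qudits with nullity at most
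\begin{equation}
9\log_d\log_2n+d+45 .
\end{equation}
If this bound is at most $n$, the design can be taken to be a mixture of three Clifford orbits.
\end{theorem}

For fixed $d\equiv1\pmod3$, Theorems~\ref{thm:lower} and \ref{thm:upper} determine the least nullity as $\Theta(\log\log n)$. The design in Theorem~\ref{thm:upper} defines a rank-one generalized measurement; we do not claim that it splits into orthonormal bases.

\emph{Summary}---The constant overhead of Ref.~\cite{MYZ} can be removed completely by a bounded number of $T$ gates when $d\equiv2\pmod3$, and by no bounded number of single-qudit gates when $d\equiv1\pmod3$. In the first case even exact unitary 3-designs have constant $T$ count. In the second case the optimal nullity of state 3-designs grows as $\log\log n$, and the $T$ count grows at least linearly. We have not determined whether three noncommuting $T$ gates can replace the four in Theorem~\ref{thm:state}, or how far the count in Theorem~\ref{thm:unitary} can be lowered.

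\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Zhu} H. Zhu, Multiqubit Clifford groups are unitary 3-designs, Phys. Rev. A \textbf{96}, 062336 (2017).
\bibitem{Webb} Z. Webb, The Clifford group forms a unitary 3-design, Quantum Inf. Comput. \textbf{16}, 1379 (2016).
\bibitem{MYZ} C. Mao, C. Yi, and H. Zhu, Qudit shadow estimation based on the Clifford group and the power of a single magic gate, arXiv:2410.13572.
\bibitem{ZMY} H. Zhu, C. Mao, and C. Yi, Third moments of qudit Clifford orbits and 3-designs based on magic orbits, arXiv:2410.13575.
\bibitem{FL} X. Fan and Y. Luan, Clifford invariants and three-copy quantum tests, arXiv:2610.14758.
\bibitem{Haf} J. Haferkamp, F. Montealegre-Mora, M. Heinrich, J. Eisert, D. Gross, and I. Roth, Efficient unitary designs with a system-size independent number of non-Clifford gates, arXiv:2002.09524.
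\bibitem{Leone} L. Leone, S. F. E. Oliviero, A. Hamma, J. Eisert, and L. Bittel, Non-Clifford cost of random unitaries, arXiv:2505.10110.
\bibitem{ZVGB} Y. Zhang, S. Vijay, Y. Gu, and Y. Bao, Designs from magic-augmented Clifford circuits, arXiv:2507.02828.
\bibitem{Liu} G. Liu, Unitary designs with optimal non-Clifford resources and depth, arXiv:2612.37065.
\bibitem{GNW} D. Gross, S. Nezami, and M. Walter, Schur--Weyl duality for the Clifford group with applications, Commun. Math. Phys. \textbf{385}, 1325 (2021).
\bibitem{BNOZ} E. Bannai, Y. Nakata, T. Okuda, and D. Zhao, Explicit construction of exact unitary designs, Adv. Math. \textbf{405}, 108457 (2022).
\bibitem{Anand} N. Anand, J. Marshall, J. Saied, E. Rieffel, and A. Morello, Qudit designs and where to find them, arXiv:2603.02659.
\bibitem{BCHK} M. Beverland, E. Campbell, M. Howard, and V. Kliuchnikov, Lower bounds on the non-Clifford resources for quantum computations, arXiv:1904.01124.
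\bibitem{BEW} B. C. Berndt, R. J. Evans, and K. S. Williams, \emph{Gauss and Jacobi Sums} (Wiley, 1998).
\bibitem{Mac} F. S. Macaulay, Some formulae in elimination, Proc. London Math. Soc. \textbf{35}, 3 (1902).
\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics} (Cambridge University Press, 2006).
\end{thebibliography}

\onecolumngrid
\begin{center}\textbf{\large End Matter}\end{center}

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\emph{Appendix A: The Clifford commutant}---A stochastic Lagrangian subspace is a three-dimensional subspace $\cT\subset\F_d^3\oplus\F_d^3$ that contains the all-ones vector and satisfies $x\cdot x=y\cdot y$ for all $(x;y)\in\cT$. Put $R(\cT)=(\sum_{(x;y)\in\cT}\ket x\bra y)^{\otimes n}$. There are $2(d+1)$ such subspaces. The operators $R(\cT)$ commute with $C^{\otimes3}$ for every Clifford unitary $C$, and for $n\geq2$ they form a basis of the commutant \cite{GNW}. By definition, $\tr[R(\cT)^\dag R(\cT')]=D^{\dim(\cT\cap\cT')}$.

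These subspaces are classified in Refs.~\cite{GNW,ZMY}. We use the following coordinates. Let $\K=\F_{d^2}$, $\bar z=z^d$, and $\Tr z=z+\bar z$. Fix a primitive cube root of unity $\xi\in\K$, and write the basis labels of the three copies as
\begin{equation}\label{eq:coord}
x_j=m+\xi^jz+\xi^{-j}z',\qquad j=0,1,2,\quad m\in\F_d^n .
\end{equation}
If $d\equiv1\pmod3$, then $z,z'$ range independently over $\F_d^n$, and we put $\Lambda=\F_d^\times$. If $d\equiv2\pmod3$, then $z$ ranges over $\K^n$ with $z'=\bar z$, and we put $\Lambda=\{\theta\in\K:\theta\bar\theta=1\}$, a cyclic group of order $d+1$.

Since $\sum_jx_j\cdot x_j=3m\cdot m+6z\cdot z'$, the graph of each rotation
\begin{equation}
O_\theta:(m,z,z')\mapsto(m,\theta z,\theta^{-1}z'),\qquad\theta\in\Lambda,
\end{equation}
gives a stochastic Lagrangian subspace. So does each reflection, that is, each composition of $O_\theta$ with the transposition $z\leftrightarrow z'$. These maps permute the copies exactly when $\theta^3=1$. For $d\equiv2\pmod3$ the list is complete, by counting. For $d\equiv1\pmod3$ four subspaces remain. One is $\cT_\df$, defined by requiring equal $m$ and $z'=0$ on both sides; the others arise by applying the transposition on either side.

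Permuting copies does not change $\kappa$. The nontrivial values of $\kappa$ are therefore $\kappa_\theta:=\kappa(\cdot,O_\theta)$ for $\theta^3\neq1$ and, if $d\equiv1\pmod3$, also $\kappa_\df:=\kappa(\cdot,\cT_\df)$. The value $\kappa_\theta$ depends only on the coset $\theta\langle\xi\rangle$. The operator $R(\cT_\df)$ is positive semidefinite, and a unit vector with amplitudes $f$ has
\begin{equation}\label{eq:M}
\kappa_\df(f)=\|Mf\|^2,\qquad (Mf)(m):=\sum_zf(m+z)f(m+\xi z)f(m+\xi^2z).
\end{equation}
By the Cauchy--Schwarz inequality, $|(Mf)(m)|^2\leq\sum_z|f(m+\xi z)f(m+\xi^2z)|^2$. Summing over $m$ gives $\kappa_\df\leq1$.

\medskip
\emph{Appendix B: Proof of Proposition~\ref{pro:crit}}---The operator $D(D+1)(D+2)\QH$ is the sum of the six permutations. By the list above, a nontrivial $\cT$ meets three permutation subspaces in dimension two and the other three in dimension one. Hence $\tr[R(\cT)\QH]=\tau$. For a mixture of Clifford orbits, $Q(\cE)-\QH$ lies in the commutant, so it vanishes if and only if it is orthogonal to every $R(\cT)$. This proves the first two assertions.

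For the third, draw $\Psi'$ independently from $\cE$, and insert $\sigma=\ket{\Psi'}\bra{\Psi'}$ and $\Ob=\sigma-\mathbb I/D$ in Eq.~\eqref{eq:sh}. With $X=|\langle\Psi|\Psi'\rangle|^2$, averaging gives
\[
(1-1/D)\,\Gamma(\cE)\geq D(D+1)^2\,\E[X(X-1/D)^2].
\]
Here $\E X=1/D$, $\E X^2=2/[D(D+1)]$, and
\[
\E X^3=\tr Q(\cE)^2=\frac6{D(D+1)(D+2)}+\|Q(\cE)-\QH\|_2^2 .
\]
So the right side equals $(1-1/D)\Gamma_D+D(D+1)^2\|Q(\cE)-\QH\|_2^2$, and $\Gamma(\cE)-\Gamma_D\geq D^3\|Q(\cE)-\QH\|_2^2$. Since $\|R(\cT)\|_2^2=D^3$, the Cauchy--Schwarz inequality yields Eq.~\eqref{eq:gap}. \hfill$\square$

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesection}{S\arabic{section}}

Here we prove Theorems~\ref{thm:state}--\ref{thm:upper}, in the notation of Appendix~A. We assume $d\equiv2\pmod3$ in Secs.~\ref{sec:state} and \ref{sec:unitary}, and $d\equiv1\pmod3$ in Secs.~\ref{sec:lower} and \ref{sec:upper}.

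\section{Proof of Theorem~\ref{thm:state}}\label{sec:state}

\subsection{Auxiliary results}

An element $a\in\K^\times$ is a cube if and only if
\begin{equation}\label{eq:cube}
a^{(d^2-1)/3}=(\bar a/a)^{(d+1)/3}=1 .
\end{equation}
Since $(d+1)/3$ is even, this has three consequences.
\begin{enumerate}
\item Every $a\neq0$ with $\bar a=\pm a$ is a cube.
\item If $\theta\in\Lambda$ and $\theta^3\neq1$, then $a=\theta^3-1$ is a cube, because $\bar a/a=-\theta^{-3}$.
\item If $\gamma$ generates $\Lambda$, then $\gamma^j$ is a cube if and only if $3\mid j$.
\end{enumerate}
The following evaluation is classical \cite{BEW}. We include its proof because the construction depends on the sign.

\begin{lemma}\label{lem:gauss}
For $\alpha\in\K^\times$, the sum $G(\alpha):=\sum_{u\in\K}\chi(\Tr(\alpha u^3))$ equals $2d$ if $\alpha$ is a cube and $-d$ otherwise.
\end{lemma}

\begin{proof}
Split $\K$ into $d+1$ lines $\F_du$. Cubing permutes $\F_d$, so the sum over such a line is $d$ if $\Tr(\alpha u^3)=0$, and is $0$ otherwise. The origin is counted $d+1$ times. Thus $G(\alpha)=d(\nu-1)$, where $\nu$ is the number of lines with $\Tr(\alpha u^3)=0$. The nonzero elements of trace zero form one class in $\K^\times/\F_d^\times$, and they are cubes. Cubing is three-to-one on this cyclic group of order $d+1$, and $\F_d^\times$ consists of cubes. So $\nu=3$ if $\alpha$ is a cube, and $\nu=0$ otherwise.
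\end{proof}

For a homogeneous cubic form $P$ on $\F_d^k$, let $\ket{\Psi_P}=d^{-k/2}\sum_x\chi(P(x))\ket x$. We also evaluate $P$ on $\K^k$. For a triple $x=(x_0,x_1,x_2)$, write $P_3(x)=\sum_jP(x_j)$.

\begin{lemma}\label{lem:phase}
In the coordinates of Eq.~\eqref{eq:coord},
\begin{equation}\label{eq:phase}
P_3(O_\theta x)-P_3(x)=3\Tr[(\theta^3-1)P(z)] .
\end{equation}
For every nontrivial $\cT$ we have $\kappa(\Psi_P,\cT)=\kappa(P)$, where
\[
\kappa(P):=\E_{z\in\K^k}\,\chi(\Tr P(z))=\kappa(-P).
\]
\end{lemma}

\begin{proof}
Let $B$ be the symmetric trilinear form with $B(x,x,x)=P(x)$. Summing over $j$ leaves only the terms in which the power of $\xi$ is divisible by three:
\[
P_3(x)=3P(m)+18B(m,z,\bar z)+3\Tr P(z).
\]
The first two terms are invariant under $O_\theta$, which proves Eq.~\eqref{eq:phase}. Therefore $\kappa_\theta(\Psi_P)=\E_z\,\chi(\Tr[3(1-\theta^3)P(z)])$. For $\theta^3\neq1$, the factor $3(1-\theta^3)$ is a nonzero cube and can be absorbed into $z$. So can a factor $-1$.
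\end{proof}

\begin{lemma}\label{lem:points}
There are $v_i\in\K$ and $c_i\in\F_d^\times$, for $1\leq i\leq t_d$, such that
\[
\sum_ic_i=\sum_ic_iv_i=\sum_ic_iv_i^2=0,\qquad
\mu:=\sum_ic_iv_i\bar v_i\neq0,
\]
and $\lambda:=\sum_ic_iv_i^3$ is not a cube in $\K$.
\end{lemma}

\begin{proof}
Let $d\geq11$, let $\gamma$ generate $\Lambda$, and put $(a,b,c)=(1,\gamma,\gamma^3)$. The squares of $a,b,c$ are distinct because $d+1\geq12$. Take $(v_1,\dots,v_4)=(a,b,c,a+b+c)$, that is, three points of the unit circle and their orthocenter. Set $\Pi_i=\prod_{j\neq i}(v_i-v_j)$. Then
\[
\Pi_1=-(a-b)(a-c)(b+c),\qquad \Pi_4=(a+b)(b+c)(c+a),
\]
and $\Pi_2,\Pi_3$ follow from $\Pi_1$ by symmetry. All four are nonzero. Conjugation inverts $a,b,c$, so $\bar\Pi_i=\Pi_i/(abc)^2$. Hence $c_i:=abc/\Pi_i$ lies in $\F_d^\times$.

By Lagrange interpolation, $\sum_iv_i^r/\Pi_i$ is $0$ for $r=0,1,2$ and is $1$ for $r=3$. This gives the three linear conditions and $\lambda=abc=\gamma^4$, which is not a cube. Finally, $v_4\bar v_4-1=\Pi_4/(abc)$, so $\mu=\sum_ic_i(v_i\bar v_i-1)=1$.

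For $d=5$, write $\K=\F_5(\delta)$ with $\delta^2=2$. Take $v=(0,1,2,\delta,2\delta)$ and $(c_i)=(1,1,2,2,4)$. The three sums vanish, $\mu=3$, and $\lambda=2+3\delta$. Since $\bar\lambda\neq\pm\lambda$, Eq.~\eqref{eq:cube} shows that $\lambda$ is not a cube.
\end{proof}

Identify $\F_d^3$ with $\F_d\times\K$. Using Lemma~\ref{lem:points}, define
\begin{equation}\label{eq:V}
\ell_i(w,u)=w+\Tr(uv_i),\qquad P=\sum_{i=1}^{t_d}c_i\ell_i^3,\qquad
V=\sum_{x\in\F_d^3}\chi(P(x))\ket x\bra x .
\end{equation}

\begin{lemma}\label{lem:negative}
The form in Eq.~\eqref{eq:V} satisfies $\kappa(P)=\kappa_*$, and $\E_{y\in\F_d^3}\,\chi(aP(y))=d^{-2}$ for all $a\in\F_d^\times$. The linear map $x\mapsto(\ell_i(x))_i$ is injective.
\end{lemma}

\begin{proof}
Put $u'=\bar u$ and $\beta=\sum_ic_iv_i^2\bar v_i$. Expanding and using Lemma~\ref{lem:points} gives
\begin{equation}\label{eq:nodal}
\sum_ic_i\ell_i^2=2\mu uu',\qquad
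P=\lambda u^3+\bar\lambda u'^3+3uu'(2\mu w+\beta u+\bar\beta u').
\end{equation}
If all $\ell_i$ vanish, the first identity forces $u=0$, and then $w=0$. This proves injectivity. In the average over $\F_d^3$, summing over $w$ forces $u\bar u=0$. Then $u=0$ and $P=0$, so the average is $d^{-2}$.

After extending scalars to $\K$, the linear forms $w,u,u'$ are independent coordinates on $\K^3$, and Eq.~\eqref{eq:nodal} remains valid. Averaging over $w\in\K$ now forces $u=0$ or $u'=0$. Neither $\lambda$ nor $\bar\lambda$ is a cube, so Lemma~\ref{lem:gauss} gives
\[
\kappa(P)=\frac{G(\lambda)+G(\bar\lambda)-1}{d^4}=-\frac{2d+1}{d^4}. \qedhere
\]
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Take $V$ from Eq.~\eqref{eq:V}. Each single-qudit vector $F^\dag\ket b$ differs from the uniform superposition by a diagonal Weyl operator, which commutes with $V$. So the measurement ensemble is the stabilizer orbit when $e=0$, and the Clifford orbit of $\ket{\Psi_{-P}}\otimes\ket0^{\otimes(n-3)}$ when $e=1$. The probability in Eq.~\eqref{eq:p} is $p=(1-\tau)/(1-\kappa_*)\in(0,1)$. By Lemmas~\ref{lem:phase} and \ref{lem:negative}, every nontrivial $\cT$ has $\kappa(\cE,\cT)=1-p+p\kappa_*=\tau$. Proposition~\ref{pro:crit} shows that $\cE$ is a 3-design.

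Now let $n\geq t_d$. Replace $V$ by the layer $V_1=\bigotimes_i\sum_b\chi(c_ib^3)\ket b\bra b$. Replace $F^{\otimes3}$ by a Clifford gate $C'$ on $t_d$ qudits such that $C'^\dag\ket0$ is the uniform superposition over the image of $(\ell_i)_i$. By injectivity, $V_1^\dag C'^\dag\ket0$ is Clifford equivalent to $\ket{\Psi_{-P}}\otimes\ket{0\cdots0}$. For other outcomes, $C'^\dag\ket b=WC'^\dag\ket0$ with $W$ a Weyl operator, and $V_1^\dag WV_1$ is Clifford. Thus the ensemble is unchanged.

For the converse, a stabilizer state is a quadratic phase on an affine subspace. After removing the affine embedding and the phases of degree at most two, each measurement vector is therefore Clifford equivalent to $\Psi_{P'}$ tensored with a stabilizer state. Here $P'$ is a linear combination of at most three cubes of linear forms. We list the possibilities.

If three linearly independent forms occur, then $\kappa(P')=8/d^3$ by Lemma~\ref{lem:gauss}. Otherwise $P'$ is a binary cubic form. If it is zero or has a repeated factor, then it is equivalent over $\F_d$ to $0$, $x^3$, or $x^2y$. The respective values of $\kappa(P')$ are $1$, $2/d$, and $1/d^2$.

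If it has three distinct roots, then Sylvester's canonical form gives $P'=\alpha u^3+\alpha'u'^3$ over the algebraic closure, with independent linear forms $u,u'$ and a unique pair of summands. The Frobenius map either fixes or exchanges the summands. In the first case we may take $\alpha,\alpha'\in\F_d^\times$. In the second we may take everything over $\K$, with $\alpha'=\bar\alpha$. In both cases $G(\alpha')=G(\alpha)$, so $\kappa(P')=G(\alpha)^2/d^4\geq1/d^2$.

Every measurement vector thus has $\kappa\geq\min\{8/d^3,1/d^2\}>3/d^3>\tau$. By Proposition~\ref{pro:crit}, the ensemble is not a 3-design.
\end{proof}

\section{Proof of Theorem~\ref{thm:unitary}}\label{sec:unitary}

Use the inner product $\langle X,Y\rangle=D^{-3}\tr(X^\dag Y)$. Let $\cA$ be the Clifford commutant, $\cA_0$ the span of the permutations, and $\cB$ the orthogonal complement of $\cA_0$ in $\cA$. The Clifford and Haar twirls are the orthogonal projections onto $\cA$ and $\cA_0$. The unitary map $\cV(X)=V^{\otimes3}XV^{\dag\otimes3}$ fixes $\cA_0$ pointwise and hence preserves $\cA_0^\perp$. Let $\Phi$ be its compression to $\cB$.

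\begin{lemma}\label{lem:spectrum}
The operator $1-\Phi$ is diagonalizable with eigenvalues $1/p_0$, $1/p_+$, and $1/p_-$, as given by Eq.~\eqref{eq:ppm}. All three exceed $1$.
\end{lemma}

\begin{proof}
There are $d-2$ nontrivial rotations and $d-2$ nontrivial reflections. The projections of the corresponding operators $R(O)$ to $\cB$ form a basis. We compute its Gram matrix $\mathsf G$ and the matrix $\Delta$ of the form $\langle\cdot,(1-\Phi)\cdot\rangle$. Then $1-\Phi$ is represented by $\mathsf G^{-1}\Delta$.

\emph{The matrix $\Delta$.} The form $\langle X,(1-\cV)Y\rangle$ vanishes if either argument lies in $\cA_0$, so we may omit the projections:
\[
\Delta(O,O')=D^{-3}\sum_{x:\,Ox=O'x}\bigl[1-\chi\bigl(P_3(Ox)-P_3(x)\bigr)\bigr].
\]
This is symmetric in $O,O'$. For $O=O'$ it equals $1-\kappa_*$. Two distinct rotations, or two distinct reflections, agree only at $z=0$, so their entry is zero.

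A rotation $z\mapsto\theta z$ and a reflection $z\mapsto\varphi\bar z$ agree exactly for $z=\alpha y$ with $y\in\F_d^n$, where $\alpha\in\K^\times$ is a fixed solution of $\theta\alpha=\varphi\bar\alpha$. By Eq.~\eqref{eq:phase}, the phase there is $\chi(aP(y))$, with
\[
a=3\Tr[(\theta^3-1)\alpha^3]=3(\theta^3-1)(1-\varphi^{-3})\alpha^3\neq0 .
\]
By Lemma~\ref{lem:negative}, the entry is $(1-d^{-2})/D$, for all nontrivial $\theta$ and $\varphi$.

Pair the rotations with the reflections, and pass to sums and differences of paired basis vectors. With $J$ the all-ones matrix, $\Delta$ splits into two blocks of size $d-2$:
\begin{equation}\label{eq:Delta}
\Delta_\pm=(1-\kappa_*)I\pm\frac{1-d^{-2}}DJ .
\end{equation}

\emph{The matrix $\mathsf G$.} Before projection, $\langle R(O),R(O')\rangle$ is $1$ for $O=O'$, is $D^{-2}$ for distinct maps of the same type, and is $D^{-1}$ for maps of opposite types. Extend the pairing to the permutations. The full Gram matrix then splits into blocks $\rho I+\eta_\pm J$ of size $d+1$, where $\rho=1-D^{-2}$ and $\eta_\pm=D^{-2}\pm D^{-1}$. Projection to $\cB$ amounts to taking the Schur complement with respect to the three permutation indices. Since $\rho/\eta_\pm=\pm D-1$, this gives
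\begin{equation}\label{eq:Gram}
\mathsf G_\pm=\rho I+\frac{\rho\eta_\pm}{\rho+3\eta_\pm}J=\rho\Bigl(I\pm\frac J{D\pm2}\Bigr).
\end{equation}

\emph{The eigenvalues.} The matrix $J$ is diagonalizable with eigenvalues $0$ and $d-2$. By Eqs.~\eqref{eq:Delta} and \eqref{eq:Gram}, the corresponding eigenvalues of $\mathsf G_\pm^{-1}\Delta_\pm$ are $1/p_0$ and $1/p_\pm$. Clearly $1/p_0>1$. Since $0<\rho<1$, the inequalities $1/p_\pm>1$ follow from
\[
1-\kappa_*\pm\frac{(d-2)(1-d^{-2})}D-\frac{D\pm d}{D\pm2}
=|\kappa_*|+\frac{2(d-2)}{D(D\pm2)}\mp\frac{d-2}{d^2D}
>\frac2{d^3}-\frac1{dD}>0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unitary}]
Lemma~\ref{lem:spectrum} gives $p_0,p_\pm\in(0,1)$. By independence, the third-moment channel of $U$ is a product of the maps $1-p_j(1-\cV)$, with the projection onto $\cA$ before and after each factor. It is the identity on $\cA_0$ and zero on $\cA^\perp$. On $\cB$ it equals
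\[
\prod_{j\in\{0,+,-\}}[1-p_j(1-\Phi)],
\]
which vanishes by Lemma~\ref{lem:spectrum}. So the channel is the projection onto $\cA_0$, which is the Haar twirl.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Now $\xi\in\F_d$. We call a set $\{m+z,m+\xi z,m+\xi^2z\}$ with $z\neq0$ a \emph{triad} with center $m$. Its points are distinct and collinear, and $m$ is their mean. Each triad arises from three values of $z$, so Eq.~\eqref{eq:M} becomes
\begin{equation}\label{eq:triad}
(Mf)(m)=f(m)^3+3\sum_{\substack{\text{triads }\{a,b,c\}\\\text{with center }m}}f(a)f(b)f(c).
\end{equation}
The next proof applies Macaulay's elimination matrix \cite{Mac} to this system.

\begin{lemma}\label{lem:mac}
Let $k\geq1$ and $N=d^k$. Every state of nullity at most $k$ satisfies $\kappa_\df\geq\delta_k:=N^{-3\cdot7^N}$.
\end{lemma}

\begin{proof}
By Clifford invariance and multiplicativity, it suffices to consider a unit vector $f\in\mathbb C^N$. The number of monomials $f^\alpha$ of degree $2N+1$ in its entries is
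\[
S=\binom{3N}{N-1}\leq(27/4)^N<7^N .
\]
Each monomial is divisible by some $f(m)^3$; choose such an $m=m(\alpha)$. Define an $S\times S$ matrix $B$ by the polynomial identities
\begin{equation}\label{eq:mac}
\frac{f^\alpha}{f(m(\alpha))^3}\,(Mf)(m(\alpha))=\sum_\beta B_{\alpha\beta}f^\beta .
\end{equation}
By Eq.~\eqref{eq:triad}, $B$ has nonnegative integer entries, each row sums to $N$, and $B\equiv I\pmod3$. Thus $\det B$ is a nonzero integer. Hadamard's inequality bounds every cofactor by $N^{S-1}$ in modulus, so the same bound holds for the entries of $B^{-1}$.

Let $a=\max_m|f(m)|\geq N^{-1/2}$. Solve Eq.~\eqref{eq:mac} for the $(2N+1)$th power of a largest entry. This gives
\[
a^{2N+1}\leq SN^{S-1}a^{2N-2}\|Mf\| .
\]
Hence $\|Mf\|^2\geq S^{-2}N^{-2S-1}\geq N^{-3S}\geq\delta_k$, where we used $S^2\leq N^{S-1}$.
\end{proof}

\begin{lemma}\label{lem:galois}
A state prepared from $\ket0^{\otimes n}$ by Clifford gates and at most $g$ $T$ gates satisfies $\kappa_\df\geq d^{-3g(d-1)}$.
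\end{lemma}

\begin{proof}
By Fourier expansion, a $T$ gate is a combination of diagonal Weyl operators with coefficients in $d^{-1}\mathbb Z[\omega]$. Clifford conjugation preserves the Weyl group, whose matrices have entries in $\mathbb Z[\omega]$. After moving all Clifford gates to the end of the circuit, we see that the state is Clifford equivalent to a unit vector $f$ with entries in $d^{-g}\mathbb Z[\omega]$.

Thus $d^{6g}\kappa_\df(f)$ is an algebraic integer in the real subfield of $\mathbb Q(\omega)$, which has degree $(d-1)/2$. It is nonzero by Lemma~\ref{lem:mac}. Galois automorphisms of $\mathbb Q(\omega)$ commute with complex conjugation. They therefore map $f$ to unit vectors, and all conjugates of $\kappa_\df(f)$ lie in $(0,1]$. Taking the field norm gives $1\leq d^{3g(d-1)}\kappa_\df(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $R(\cT_\df)\geq0$, the assumption implies $\kappa_\df(\cE)\leq2\tau$. So some state of $\cE$ has $\kappa_\df\leq6/(D+2)<d^{1-n}$. It is not a stabilizer state. Let $k\geq1$ be its nullity and $N=d^k$. Lemma~\ref{lem:mac} gives $n-1<3k\,7^N$. Since $N\geq7k$ and $(9/7)^7>5$, we obtain $n\leq3k\,7^N\leq9^N$, which is the first bound. Under the additional assumption, Lemma~\ref{lem:galois} gives $3g(d-1)>n-1$, which is the second.
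\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Auxiliary results}

We first construct a vector that is extremely close to being a root of $M$. It contains chains along which the residual is cubed at each step.

\begin{lemma}\label{lem:small}
Let $L\geq1$ and $s$ be integers with $q:=d^s\geq100L$. There is a state on $9s$ qudits with $\kappa_\df\leq9^{-3^L}$.
\end{lemma}

\begin{proof}
We build the vector in an affine space of large dimension over $\F_d$, and reduce the dimension at the end.

\emph{Step 1: The support.} Choose the following affinely independent \emph{basic points}. There are three \emph{hubs} $o_1,o_2,o_3$, indexed modulo 3. Each hub is the root of $q$ \emph{chains}; a chain consists of $L$ new points $x_1,\dots,x_L$, and $x_0$ denotes its root. Hubs and chain points are called \emph{nodes}. There is also a supply of \emph{auxiliary points}, each of which is used only once below.

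A \emph{link} is a consecutive pair $(x_{i-1},x_i)$ of a chain, with $1\leq i\leq L$. Its \emph{anchors} are
\[
a=x_{i-1}+\xi(x_i-x_{i-1}),\qquad b=x_{i-1}+\xi^2(x_i-x_{i-1}).
\]
So $\{x_i,a,b\}$ is a triad with center $x_{i-1}$, which we call a link triad.

For each link of a chain rooted at $o_j$, form two affine subspaces, called \emph{petals}. One is spanned by $o_{j+1}$, $a$, and $s-1$ auxiliary points. The other is spanned by $o_{j+2}$, $b$, and $s-1$ auxiliary points. Each hub now has $2qL$ petals. Add further petals, each spanned by a hub and $s$ auxiliary points, until every hub has exactly
\[
r=\Bigl\lfloor\frac{(q/3-1)^3}{q-1}\Bigr\rfloor
\]
petals. This is possible because $(q/3-1)^3/(q-1)\geq q(q-8)/27\geq2qL$. Every petal has $q$ points. Let $A$ be the union of the petals and the nodes.

Say that a basic point \emph{occurs} in $p\in A$ if its barycentric coordinate in $p$ is nonzero. If $p$ is not a node and no auxiliary point occurs in it, then
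\begin{equation}\label{eq:belongs}
p=(1-t)o+tc,\qquad t\neq0,
\end{equation}
where $c$ is an anchor and $o$ is the hub of its petal. The hub $o$ is not an endpoint of the link of $c$, so both endpoints occur in $p$. The chain points occurring in $p$ determine this link, and we say that $p$ \emph{belongs} to it. Comparing coordinates shows that a petal contains no node except its hub, and that distinct petals meet at most in a hub. In particular,
\[
|A|=3+3r(q-1)+3qL<q^3 .
\]

\emph{Step 2: Every triad in $A$ lies in a petal or is a link triad.} Three distinct collinear points satisfy an affine relation with all coefficients nonzero. Therefore:
\begin{center}
$(*)$\quad a basic point that occurs in one of them occurs in at least two.
\end{center}
Let $p_1,p_2,p_3\in A$ be distinct, collinear, and not contained in a petal. Then no two of them share a petal. By $(*)$, no auxiliary point occurs in them. They cannot all be nodes, so at least one belongs to a link. Among these links choose one, $(x_{i-1},x_i)$, with the largest index $i$, and say $p_1$ belongs to it. Let $o',o''$ be the hubs of its two petals.

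By $(*)$, $x_i$ occurs in another point, say $p_2$. By maximality of $i$, either $p_2=x_i$ or $p_2$ belongs to the same link. So $p_1$ and $p_2$, and hence $p_3$, lie in the affine span of $x_{i-1},x_i,o',o''$. No other link has both endpoints among these four points, because neither $o'$ nor $o''$ is the root of this chain. Thus each $p_j$ is a node or belongs to the chosen link.

It follows that any $p_j$ in which $o'$ occurs lies in the petal of this link with hub $o'$. There is at most one such $p_j$, so by $(*)$ there is none. The same holds for $o''$. All three points therefore lie on the line through $x_{i-1}$ and $x_i$.

This line meets $A$ in $x_{i-1},x_i,a,b$, with affine parameters $0,1,\xi,\xi^2$. Three distinct points form a triad exactly when $p_1+\xi p_2+\xi^2p_3=0$ for some ordering. A subset containing $0$ is, up to scaling, $\{0,1,\xi\}$. Its two cyclic orderings give $\xi+1$ and $2\xi^2$, both nonzero. Only the link triad remains.

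In particular, every triad contained in $A$ has its center in $A$.

\emph{Step 3: The amplitudes.} Set $f=0$ outside $A$. Set $f=1-q/3$ on the hubs, $f=1$ on all other petal points, and $f(x_i)=y_i$ for $i\geq1$ on every chain, where
\[
y_1=\frac{(q/3-1)^3-r(q-1)}{3q},\qquad y_{i+1}=-\frac{y_i^3}3 .
\]
Then $0\leq y_1<1/3$, so $|y_i|\leq3^{-3^{i-1}}$. We evaluate Eq.~\eqref{eq:triad} using Step 2. Outside $A$ we have $Mf=0$.

A petal point $m$ other than the hub is the center of $(q-1)/3$ triads in its petal, exactly one of which contains the hub. Hence
\[
(Mf)(m)=1+(q-4)+3(1-q/3)=0 .
\]
At a hub $o$, the contributions of its $r$ petals and $q$ chains give
\[
(Mf)(o)=(1-q/3)^3+r(q-1)+3qy_1=0 .
\]
For $1\leq i<L$ we have $(Mf)(x_i)=y_i^3+3y_{i+1}=0$. Only the $3q$ chain ends remain, where $(Mf)(x_L)=y_L^3$. Since $\|f\|^6\geq\|f\|^2\geq3r(q-1)\geq3q$, we obtain
\[
\frac{\|Mf\|^2}{\|f\|^6}\leq y_L^6\leq9^{-3^L}.
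\]

\emph{Step 4: Reducing the dimension.} We use a random projection, as in the standard construction of Freiman isomorphisms \cite{TV}. Regard points as vectors of barycentric coordinates. There are at most $|A|^3<d^{9s}$ nonzero vectors of the form $p_1+\xi p_2+\xi^2p_3$ with $p_j\in A$. A uniformly random linear map to $\F_d^{9s}$ annihilates each with probability $d^{-9s}$. So some linear map $\pi$ annihilates none of them.

Taking $p_2=p_3$ shows that $\pi$ is injective on $A$. The triads in $\pi(A)$ are exactly the images of the triads in $A$, and $\pi$ preserves their centers, which lie in $A$. Transporting $f$ to $\pi(A)$ therefore preserves both $\|f\|$ and $\|Mf\|$. Normalizing gives the required state.
\end{proof}

We also need to control the rotations. Two qudits suffice for each of them.

\begin{lemma}\label{lem:hyperbola}
Put $h=(d-1)^{-2}$. There is a two-qudit state with $\kappa_\df=h$ and $\kappa_\theta=3h$ for all $\theta\in\F_d^\times$ with $\theta^3\neq1$. For each such $\theta$ there is also a two-qudit state with $\kappa_\theta=0$.
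\end{lemma}

\begin{proof}
Consider a unit vector $\sum_{t\in\F_d^\times}g(t)\ket{t,t^{-1}}$, and put $\tilde g(t)=g(t)g(\xi t)g(\xi^2t)$. A line meets the hyperbola $\{(t,t^{-1})\}$ in at most two points. So the support contains no triad, and $\kappa_\df=\sum_t|g(t)|^6$.

Write $(p_1(u),p_2(u))=m+uz+u^{-1}z'$. A triple $(m,z,z')$ contributes to $\kappa_\theta$ only if $p_1(u)p_2(u)=1$ at the six distinct points $u=\xi^j,\theta\xi^j$. The Laurent polynomial $p_1p_2-1$ has exponents between $-2$ and $2$, so it must vanish identically. Thus $p_1$ is a unit of the Laurent polynomial ring, and $(p_1,p_2)=(tu^e,t^{-1}u^{-e})$ with $t\in\F_d^\times$ and $e\in\{0,1,-1\}$. Summing these contributions gives
\[
\kappa_\theta=\sum_t|g(t)|^6+2\operatorname{Re}\sum_t\tilde g(\theta t)^*\,\tilde g(t).
\]
Constant $g$ proves the first assertion. For the second, let $g=6^{-1/2}$ on $\langle\xi\rangle$, $g=6^{-1/2}e^{i\phi/3}$ on $\theta\langle\xi\rangle$, and $g=0$ elsewhere. Then $\kappa_\theta=(1+c\cos\phi)/36$, where $c=2$ if $\theta^6=1$ and $c=1$ otherwise. Choose $\cos\phi=-1/c$.
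\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the claimed bound exceeds $n$, any 3-design will do; a finitely supported one exists by Carath\'eodory's theorem. Otherwise, put
\[
L=\lceil\log_3(n\log_9d)\rceil,\qquad s=\lceil\log_d(100L)\rceil .
\]
Then $9^{-3^L}\leq1/D$. Since $1\leq L\leq d\log_2n$ and $100<d^3$, we have $s\leq\log_d\log_2n+5$.

Take the state of Lemma~\ref{lem:small}. For each of the $(d-4)/3$ nontrivial cosets $\theta\langle\xi\rangle$, tensor it with a two-qudit state having $\kappa_\theta=0$. This uses
\[
9s+2(d-4)/3\leq9\log_d\log_2n+d+45
\]
qudits. Pad with copies of $\ket0$, and call the result $\Psi_0$. By multiplicativity and the bound $\kappa_\df\leq1$, it has $\kappa_\theta=0$ for all $\theta^3\neq1$, and $\kappa_\df=\epsilon$ for some $\epsilon\leq1/D$.

Let $\Psi_1$ be the first state of Lemma~\ref{lem:hyperbola}, padded in the same way. Mix the Clifford orbits of $\Psi_0$ and $\Psi_1$ with weights in the ratio $2h:\epsilon$. For this mixture all nontrivial values coincide:
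\[
\kappa_\theta=\kappa_\df=\frac{3h\epsilon}{2h+\epsilon}\leq\frac3{2D}\leq\tau .
\]
The stabilizer orbit has $\kappa=1$ for every label. Mixing it in with a suitable weight raises the common value to exactly $\tau$. By Proposition~\ref{pro:crit}, the resulting mixture of three Clifford orbits is a 3-design, and it has the claimed nullity.
\end{proof}

\end{document}
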